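# Exactly Fair Contextual Bandits: Learning Behind a Lottery

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that assigns tasks to users can demonstrate fairness by drawing lots, or it can learn which user suits which task. We show that it can do both. We give a contextual bandit algorithm whose sequence of selected users is distributed *exactly* as independent uniform draws, for every unknown context distribution. With $K$ users and $T$ rounds, its regret against the best fair mixture of $N$ policies is $O(\sqrt{TK\ln N})$, the rate of Exp4 with no constraint. The same algorithm enforces minimum selection rates and statistical parity exactly, and allows losses that react to past selections. When there are $M$ contexts and losses react to the entire history, a second algorithm keeps the exact lottery with regret $\tilde O(K\sqrt{MT})$.

## 1 Introduction

Consider a dispatcher who gives each incoming job to one of $K$ workers. Drawing lots is fair in a way that everyone can check from the record of who was chosen. It is also wasteful when workers are good at different jobs.

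Chen et al. [4] model this conflict as a contextual bandit problem in which each arm must be pulled with probability at least $v$ in every round, on average over the context. If the context distribution is known, they meet the constraint with regret $O(\sqrt{TMK\ln K})$. If it is unknown, they estimate it, and the estimation error becomes an average violation of $\tilde O(\sqrt{M/T})$.

Must a system that is still learning about its tasks be slightly unfair to its users? We show that, as judged from the record of selections, it need not be unfair at all.

- **Exact fairness at the Exp4 rate (Theorem 2).** Given any past record, the law of the next selection lies in any prescribed closed convex set. There is no failure probability, warm-up period or strict feasibility assumption, and the context space is arbitrary. The result extends to statistical parity (Corollary 3).
- **The cost of exactness (Theorem 4).** An exact lottery costs $\Omega(\sqrt{TK})$ even when the losses are known. This matches the overhead of our construction.
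- **Fully adaptive losses (Theorem 6).** An exact lottery remains compatible with $\tilde O(\sqrt T)$ regret against the unrestricted adversary of [4].

The main idea is to keep a private pool of past contexts and trade contexts in and out of it. The trades keep the pool independent of everything the algorithm has revealed or learned.

## 2 Problem Definition

There are $K\ge2$ arms. Contexts are drawn i.i.d. from an unknown distribution $q$ on a measurable space $\mathcal X$. In each round $t=1,\dots,T$:

1. The environment chooses a loss function $l_t:\mathcal X\times[K]\to[0,1]$.
2. The learner sees $x_t\sim q$ and pulls an arm $i_t$.
3. The learner observes and incurs $l_t(x_t,i_t)$.

We call $(i_1,\dots,i_{t-1})$ the *record*. The environment is *record-adaptive* if $l_t$ depends only on the record and an independent random seed. This includes stochastic and oblivious adversarial losses. It is *fully adaptive* if $l_t$ may depend on everything that happened before round $t$.

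A policy $\pi$ gives a distribution $\pi(\cdot|x)\in\Delta_K$ for each context. We write $q\otimes\pi$ for the joint law of context and arm, and $q\pi$ for the law of the arm. A vector $\nu\in\Delta_K$ is also regarded as a policy that ignores the context. TV denotes total variation distance.

Let $C\subseteq\Delta_K$ be a nonempty closed convex set of allowed rates. The constraint of [4] corresponds to $C_v=\{\nu:\nu(i)\ge v\ \forall i\}$, and we allow any $v\in[0,1/K]$. A learner is **exactly fair** if, for every $q$, every environment under consideration and every $t$,

$$\Pr(i_t=\cdot\mid i_1,\dots,i_{t-1})\in C\quad\text{almost surely}. \tag{1}$$

For $v=1/K$, this says that $(i_1,\dots,i_T)$ is uniform on $[K]^T$.

Let $\Pi$ be a class of $N\ge2$ maps $\mathcal X\to[K]$. For $Q\in\Delta_\Pi$, let $\pi_Q$ be the corresponding mixture. The regret is

$$\mathrm{Reg}=\sup_{Q:\,q\pi_Q\in C}\ \mathbb E\sum_{t=1}^T\Big(l_t(x_t,i_t)-\sum_i\pi_Q(i|x_t)\,l_t(x_t,i)\Big).$$

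Taking $\mathcal X=[M]$ and all $K^M$ maps gives the regret of [4].

Condition (1) conditions on the record, whereas [4] also conditions on past contexts. With unknown $q$, that stronger requirement cannot hold exactly without linear regret. Consider the *matching instance*, where $\mathcal X=[K]$ and $l_t(x,i)=\mathbf 1\{x\ne i\}$. The same histories are possible under all $q$ of full support, so the policy used after any history must be fair for all of them. It must therefore give each arm probability at least $v$ in each context. Under uniform $q$, the regret is then at least $(K-1)vT$.

## 3 Background

**Fair Bandits.** Minimum selection rates without contexts were studied in [6, 12, 15]. For general constrained contextual bandits, Sarkar and Sinha [16] obtain $\tilde O(\sqrt T)$ regret and cumulative violation. Work on per-round hard constraints, such as [19], assumes a strictly feasible policy. No such policy exists for equal shares or for parity.

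Two results are closest to ours. Pasteris et al. [14] achieve exact statistical parity with Exp4 regret relative to a distribution *given to the learner*. For an unknown population, their parity is approximate. Grazzi et al. [9] achieve $\Pr(i_t=i)=1/K$ with unknown distributions, in a stochastic linear model where each arm has its own independent context and regret is measured in ranks. Their guarantee is not conditional on the record.

**Exactness from Exchangeability.** Hiding a new sample among old ones to get an exact law is the idea behind conformal prediction [17], its optimal transport versions [13], and replica-surrogate matching [10]. Chzhen and Schreuder [5] use it for demographic parity in batch regression. Online conformal p-values are even independent across rounds, provided the rule treats past samples symmetrically [17]. A bandit learner breaks this symmetry, and our exchange step is designed to restore it. The resulting invariant resembles Burke's theorem that a stationary M/M/1 queue is independent of its past departures [3].

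**Learning Tools.** We use Exp4 [1], implicit exploration [11], online gradient descent [18], the log-barrier [8] and dyadic intervals [7]. Feeding a subgradient of the unfairness to exponential weights follows [14]. Estimating $q$ in doubling epochs follows [4].

## 4 Algorithm

### 4.1 Exchanging Contexts

A *pool* is a multiset of contexts. It is *clean* if it is distributed as a given number, possibly zero, of independent draws from $q$. The following step turns a sample of one policy into a sample of another, while rarely changing the arm.

> **Exchange$(\pi\to\sigma)$.** Input: a pool $S$ and a pair $(x,a)$.
>
> Set $m=\min(\pi,\sigma)$, $e=\pi-m$ and $d=\sigma-m$ entrywise. Let $Z=S\cup\{x\}$, and let $\bar e,\bar d$ be the averages of $e(\cdot|z)$ and $d(\cdot|z)$ over $z\in Z$.
>
> 1. With probability $m(a|x)/\pi(a|x)$, set $(y,i)=(x,a)$. Such an exchange is *direct*.
> 2. Otherwise, set $i=a$ with probability $\min\{1,\bar d(a)/\bar e(a)\}$, and with the remaining probability draw $i$ proportionally to $(\bar d-\bar e)_+$. Then draw $y$ from $Z$ proportionally to $d(i|y)$.
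> 3. Output $(y,i)$. The new pool is $Z$ with $y$ removed.

**Lemma 1.** *Let $S$ be clean of size $n-1$, and let $(x,a)\sim q\otimes\pi$ be independent of $S$. Then:*

*(i) The output has law $q\otimes\sigma$, and its law restricted to direct exchanges is $q(dy)\,m(i|y)$.*

*(ii) The new pool is clean and independent of $(y,i,\mathbf 1\{\text{direct}\})$.*

*(iii) $\Pr(i\ne a)\le \mathrm{TV}(q\pi,q\sigma)+\sqrt{K/(2n)}$.*

*Proof.* List $Z$ in uniformly random order as $z_1,\dots,z_n$. These are i.i.d., and the position of $x$ is uniform and independent of them. Condition on the list.

A direct exchange outputs position $j$ and arm $i$ with probability $m(i|z_j)/n$. Step 2 is entered with input arm $a$ with probability $\bar e(a)$. Since $\bar e$ and $\bar d$ have equal total mass, step 2 produces arm $i$ with probability

$$\min\{\bar e(i),\bar d(i)\}+(\bar d(i)-\bar e(i))_+=\bar d(i).$$

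It therefore outputs position $j$ and arm $i$ with probability $d(i|z_j)/n$. Both probabilities depend on the list only through the removed element $z_j$, and $m+d=\sigma$. This proves (i) and (ii).

Given the list, the arm changes with probability $\frac12\|\bar e-\bar d\|_1$. The vector $\bar e-\bar d$ is an average of $n$ i.i.d. vectors with mean $q\pi-q\sigma$ and squared Euclidean norm at most $2$. Cauchy–Schwarz gives (iii). ∎

### 4.2 Learning from Released Contexts

We exchange towards a context-free policy $\nu_t\in C$, so the output context is independent of the arm. A coin then decides whether that context goes back to the pool or is released for learning. No context is ever used for learning while it remains in the pool.

> **Algorithm 1: Lottery CB**
>
> Set $\eta=\sqrt{\ln N/(TK)}$, let $Q_1$ be uniform and pick $\nu_1\in C$. Start with an empty pool $S$ and an empty sample $Y$. For $t=1,\dots,T$:
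>
> 1. Let $\pi_t=\pi_{Q_t}$ and $m_t=\min(\pi_t,\nu_t)$. Let $\hat q_t$ be the empirical distribution of $Y$ (arbitrary if $Y$ is empty).
> 2. Let $A_t=\{i:\hat q_t\pi_t(i)>\nu_t(i)\}$ and $h_t(f)=\hat q_t\{x:f(x)\in A_t\}$ for $f\in\Pi$.
> 3. See $x_t$ and draw $a_t\sim\pi_t(\cdot|x_t)$. Apply Exchange$(\pi_t\to\nu_t)$ to get $(y_t,i_t)$. Pull $i_t$.
> 4. Toss a fair coin $c_t$. Add $y_t$ to $S$ if $c_t=0$, and to $Y$ if $c_t=1$.
> 5. If $c_t=1$ and the exchange was direct, set
> $$\hat l_t(f)=\frac{2\,l_t(x_t,i_t)\,\mathbf 1\{f(x_t)=i_t\}}{m_t(i_t|x_t)+2\eta}.$$
> Otherwise set $\hat l_t=0$.
> 6. Set $Q_{t+1}(f)\propto Q_t(f)\exp\big(-\eta(\hat l_t(f)+3h_t(f))\big)$. Let $\nu_{t+1}$ be the Euclidean projection of $\nu_t+\sqrt{2/(TK)}\,\mathbf 1_{A_t}$ onto $C$.

**Theorem 2.** *For every $q$, every $C$ and every record-adaptive environment, Algorithm 1 is exactly fair and*

$$\mathrm{Reg}=O\big(\sqrt{TK\ln N}\big),$$

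*with an absolute constant.*

*Proof.* **Fairness.** Let $\mathcal G_t$ be generated by the environment's seed and the following data from rounds $s<t$: the arm $i_s$, the coin $c_s$, and, when $c_s=1$, the context $y_s$ and whether the exchange was direct. A direct exchange has $x_s=y_s$. Hence $l_t$, $Q_t$, $\nu_t$, $Y$ and $n_t:=|S|+1$ are $\mathcal G_t$-measurable.

We claim that the pool is clean given $\mathcal G_t$. This holds for $t=1$. If it holds for $t$, Lemma 1 shows that, given $\mathcal G_t$, the pair $(y_t,i_t)$ has law $q\otimes\nu_t$. It also shows that the remaining pool is clean and independent of the pair and its directness. If $c_t=1$, the claim follows for $t+1$. If $c_t=0$, only $i_t$ is revealed. Since $y_t\sim q$ is independent of $i_t$, returning it leaves the pool clean.

Thus $\Pr(i_t=\cdot\mid\mathcal G_t)=\nu_t\in C$, and (1) follows by convexity.

**Regret.** Fix $Q^*$ with $\nu^*=q\pi_{Q^*}\in C$. Write $\bar l_t(f)=\mathbb E_{x\sim q}\,l_t(x,f(x))$ and $\delta_t=\mathrm{TV}(q\pi_t,\nu_t)$. The pool grows by one whenever $c_t=0$, so

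$$\mathbb E\sum_t n_t^{-1/2}=2\,\mathbb E\sum_t\mathbf 1\{c_t=0\}\,n_t^{-1/2}\le4\sqrt T.$$

By Lemma 1(iii), the regret against $Q^*$ is at most

$$\mathbb E\sum_t\big(\langle Q_t-Q^*,\bar l_t\rangle+\delta_t\big)+3\sqrt{TK}. \tag{2}$$

We next control the estimator. Define

$$b_t=\mathbb E_{x\sim q}\sum_i\frac{2\eta\,\pi_t(i|x)}{m_t(i|x)+2\eta}.$$

Splitting according to which term attains the minimum in $m_t$ gives

$$b_t\le2\eta K+\sum_i\frac{2\eta\,q\pi_t(i)}{\nu_t(i)+2\eta}\le4\eta K+\delta_t,$$

where we used $q\pi_t\le\nu_t+(q\pi_t-\nu_t)_+$. By Lemma 1(i), the pairs used in step 5 have sub-probability law $\frac12q(dx)\,m_t(i|x)$. Conditionally on $\mathcal G_t$, it follows that

$$\mathbb E\,\hat l_t\le\bar l_t,\qquad \langle Q_t,\bar l_t-\mathbb E\,\hat l_t\rangle\le b_t,\qquad \eta\,\mathbb E\langle Q_t,\hat l_t^2\rangle\le b_t.$$

On nonnegative loss vectors $g_t$, exponential weights has regret at most $\frac{\ln N}\eta+\frac\eta2\sum_t\langle Q_t,g_t^2\rangle$. Since $(\hat l_t+3h_t)^2\le2\hat l_t^2+18$, we obtain

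$$\mathbb E\sum_t\langle Q_t-Q^*,\bar l_t+3h_t\rangle\le\frac{\ln N}\eta+(8K+9)\eta T+2\,\mathbb E\sum_t\delta_t. \tag{3}$$

It remains to show that the penalty pays for $\delta_t$. Let $\epsilon_t=\max_{f\in\Pi}\mathrm{TV}(\hat q_tf,qf)$. The choice of $A_t$ gives $\langle Q_t,h_t\rangle\ge\nu_t(A_t)+\delta_t-\epsilon_t$, while $\langle Q^*,h_t\rangle\le\nu^*(A_t)+\epsilon_t$. Projected gradient ascent, with diameter at most $\sqrt2$ and gradient norm at most $\sqrt K$, gives $\sum_t(\nu^*(A_t)-\nu_t(A_t))\le\sqrt{2TK}$. Therefore

$$\sum_t\langle Q_t-Q^*,h_t\rangle\ge\sum_t(\delta_t-2\epsilon_t)-\sqrt{2TK}. \tag{4}$$

The successive elements of $Y$ are i.i.d. from $q$. The error of the first $r$ of them is a maximum of $N2^K$ centered averages, so by Hoeffding's maximal inequality its mean is at most $\sqrt{(K+\ln N)/(r+1)}$. Hence

$$\mathbb E\sum_t\epsilon_t=2\,\mathbb E\sum_t\mathbf 1\{c_t=1\}\,\epsilon_t\le4\sqrt{T(K+\ln N)}.$$

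Substituting (4) into (3), and the result into (2), bounds the regret by

$$\frac{\ln N}\eta+(8K+9)\eta T+8\sqrt{TK}+24\sqrt{T(K+\ln N)}=O\big(\sqrt{TK\ln N}\big).\qquad∎$$

The proof shows that the policies, the odds $\nu_t$ and all the training data may be published without affecting exactness.

For $\mathcal X=[M]$ and all maps, the regret is $O(\sqrt{TMK\ln K})$, which is the bound that [4] obtains for known $q$. In that case $Q_t$ factorizes over contexts, so a round takes $O(MK)$ operations and one projection.

### 4.3 Protected Groups

Suppose round $t$ concerns a member of a group $g_t\in[G]$, which is revealed together with $x_t\sim q_{g_t}$. The sequence of groups is arbitrary and fixed in advance, and all the $q_g$ are unknown. Run Algorithm 1 with a separate $S$ and $Y$ for each group, sharing $Q_t$ and $\nu_t$.

**Corollary 3.** *Condition (1) holds, and the law of $(i_1,\dots,i_t)$ does not depend on $g_t$. Against every $Q$ with $q_1\pi_Q=\dots=q_G\pi_Q\in C$, the regret is $O\big(\sqrt{TK\ln N}+\sqrt{GT(K+\ln N)}\big)$.*

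*Proof.* The same induction shows that the pools are clean and mutually independent given $\mathcal G_t$. So $i_t$ has conditional law $\nu_t$, which is computed before $g_t$ is seen. The regret proof applies with $q_{g_t}$ in round $t$. The sums of $n_t^{-1/2}$ and $\epsilon_t$ are now bounded group by group. If group $g$ appears $T_g$ times, this replaces $\sqrt T$ in those sums by $\sum_g\sqrt{T_g}\le\sqrt{GT}$. ∎

## 5 The Cost of Exactness

The exchanges contribute $O(\sqrt{TK})$ to (2). This is unavoidable, even when there is nothing to learn about the losses. The argument is that of Basu's theorem [2].

**Theorem 4.** *Let $v=1/K$ and $T\ge K$. Every exactly fair learner has regret at least $\sqrt{(K-1)T/8}$ on the matching instance with uniform $q$.*

*Proof.* Let $\mathbf n$ count the contexts and $\mathbf n'$ count the pulls. For a record $w\in[K]^T$, the probability $\Pr(w\mid\mathbf n)$ does not depend on $q$. Exact fairness gives $\sum_{\mathbf n}\Pr_q(\mathbf n)\big(\Pr(w\mid\mathbf n)-K^{-T}\big)=0$ for all $q$. Monomials of degree $T$ are linearly independent on the simplex, so $\Pr(w\mid\mathbf n)=K^{-T}$.

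Under uniform $q$, the vectors $\mathbf n$ and $\mathbf n'$ are therefore independent and identically distributed. Each $\xi_i=\mathbf n_i-\mathbf n_i'$ has variance $\sigma^2=2T(K-1)/K^2\ge1$ and fourth moment at most $\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality gives $\mathbb E|\xi_i|\ge\sigma/2$. The learner loses at least $\frac12\sum_i|\xi_i|$, while the identity map is fair and loses nothing. ∎

## 6 Fully Adaptive Losses

An environment that remembers contexts can make the policy depend on the pool, and then Lemma 1 no longer applies. We now handle such environments, for $\mathcal X=[M]$, all maps, and $C=C_v$.

In each round the algorithm issues a *ticket* $s_t\in\{0,\dots,K\}$ and must pull arm $s_t$ if $s_t\ne0$. The tickets will be exactly i.i.d. with law $\nu=(1-Kv,v,\dots,v)$. In this section, policies are distributions over tickets.

The idea is to undo each change of policy, in distribution, using only contexts that arrived after the change was decided. The learner's regret bound will contain a negative term for each change, and that term pays for undoing it.

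### 6.1 Exchanging Labeled Contexts

For small changes we need a version of Lemma 1 that uses contexts whose tickets have already been revealed.

**Lemma 5.** *Let $\beta>0$, $\omega$ and $\omega'$ be policies with $|\omega-\omega'|\le\rho\beta$, and put $w=q\beta$. Fix labels $b_1,\dots,b_r$, of which $r_a$ equal $a$. Independently draw $(z_0,a)\sim q\otimes\omega$ and, for $j\ge1$, draw $z_j$ from the law proportional to $q(z)\beta(b_j|z)$. Call the joint law $\mathbb P_\omega$.*

*There is a randomized map, not depending on $q$, that sends $\mathbb P_\omega$ to $\mathbb P_{\omega'}$ and changes $a$ with probability at most*

$$\mathrm{TV}(q\omega,q\omega')+\frac\rho2\sum_a\frac{w_a}{\sqrt{1+r_a}}.$$

*Proof.* The multiset $Z=\{z_0,\dots,z_r\}$ has the same law under $\mathbb P_\omega$ and $\mathbb P_{\omega'}$. The conditional laws given $Z$ do not involve $q$, because $\prod_jq(z_j)$ is the same for every arrangement. Given $Z$, move $a$ to $a'$ by a maximal coupling of its two conditional laws. Then draw the arrangement from $\mathbb P_{\omega'}(\cdot\mid Z,a')$.

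The probability of a change is $\frac12\mathbb E_\beta\big|\mathbb E_\beta[\varphi_a(z_0)\mid Z,a]\big|$, where $\varphi_a=(\omega-\omega')(a|\cdot)/\beta(a|\cdot)$. Under $\mathbb P_\beta$ and given $a$, the context $z_0$ and the $r_a$ contexts labeled $a$ are i.i.d., and permuting them preserves $Z$. So $\varphi_a(z_0)$ may be replaced by its average over these contexts. That average has mean $(q\omega-q\omega')(a)/w_a$ and standard deviation at most $\rho/\sqrt{1+r_a}$. Jensen's inequality finishes the proof. ∎

### 6.2 Construction

Let $L=\lceil\log_2T\rceil+1$. Time is divided into epochs $\{n,\dots,2n-1\}$, with $n$ a power of two. For the analysis, pad the last epoch with zero losses. If $n<MK$, draw tickets from $\nu$ without looking at contexts. Otherwise let $\hat q$ be the empirical distribution of all earlier contexts, and set

$$\epsilon=\sqrt{\frac{M+\ln T}{n-1}},\qquad B=\text{the largest power of two}\le\frac n{MK},\qquad\lambda=c_0L^{5/2}\sqrt{KB},$$

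where $c_0$ is a large absolute constant.

**Plans.** A *plan* $P$ assigns to each context a strictly positive distribution on $[K]\times\{0,1\}$. The choice $(i,1)$ means arm $i$ with ticket $i$, and $(i,0)$ means arm $i$ with ticket $0$. Let $\pi_P$ be the induced policy over tickets, and let

$$\Omega=\{P:\mathrm{TV}(\hat q\pi_P,\nu)\le2\epsilon\}.$$

This convex set is nonempty, since it contains context-free plans. Let $\psi(r)=r-\ln(1+r)$ and

$$D(U,P)=\sum_{x,u}\psi\Big(\frac{U(u|x)}{P(u|x)}-1\Big),$$

the Bregman divergence of the log-barrier $-\sum_{x,u}\ln P(u|x)$.

Every dyadic interval $I$ of the epoch receives a plan $P_I$ when it starts. An interval of length $2^k$ has *level* $k$, and $I'$ denotes its parent. The whole epoch receives the minimizer of the log-barrier on $\Omega$. If $I$ has level $k$ and halves $I^-,I^+$, then

$$P_{I^-}=P_I,\qquad P_{I^+}=\arg\min_{U\in\Omega}\ \langle U,\hat l_{I^-}\rangle+(k+1)\lambda\,D(U,P_I). \tag{5}$$

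Here $\hat l_{I^-}$ is the sum over $I^-$ of the loss estimates defined below. Write $\pi_I=\pi_{P_I}$ and $P_t=P_{\{t\}}$.

**Stations.** Dyadic intervals of length $B$ are *blocks*. The *stations* are the blocks and all right halves strictly inside blocks. A station that is not a block is *minor* if

$$\theta_I:=\max_{x,u}\big|P_I(u|x)/P_{I'}(u|x)-1\big|\le1/(3L).$$

All other stations, including blocks, are *major*. Each dyadic interval within a block has two policies $\beta_I,\omega_I$ whose average is $\pi_I$:

- A major station has $\beta_I=\omega_I=\pi_I$.
- A minor station has $\beta_I=\beta_{I'}$ and $\omega_I=2\pi_I-\beta_I$.
- Any other interval is a left half and copies its parent.

The ratio $\pi_I/\beta_I$ is a product of at most $L$ factors within $1\pm1/(3L)$, so it lies in $[2/3,3/2]$. Thus $\omega_I$ is a valid policy. When $I$ is a block, set $\beta_{I'}=\omega_{I'}=\nu$.

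A station of level $k$ owns $k+2$ containers, all initially empty: two pools $S_1,S_2$ and shelves $0,\dots,k-1$. Put $\gamma_k=2^k/(8LB)$.

> **Algorithm 2: One Round of Adaptive Lottery CB**
>
> 1. Independently draw a type. It is *loan-$j$* with probability $1/(2L)$ for each $0\le j<L$, *deposit-$k$* with probability $(k+2)\gamma_k$ for each $0\le k\le\log_2B$, and *plain* otherwise.
> 2. See $x_t$. Draw a proposed ticket $a_t$ from $\beta_{\{t\}}(\cdot|x_t)$ in a loan round, and from $\omega_{\{t\}}(\cdot|x_t)$ otherwise. Draw $u_t$ from $P_t(\cdot|x_t)$ conditioned on having ticket $a_t$.
> 3. Pass $(x_t,a_t)$ through the stations containing $t$, from smallest to largest, using rules R1–R3. The resulting ticket is $s_t$.
> 4. If $s_t=a_t$, pull the arm of $u_t$. Otherwise pull arm $\max\{s_t,1\}$.
> 5. Set $\tilde l_t=l_t(x_t,i_t)\mathbf 1\{s_t=a_t\}$ and $\hat l_t(u|x)=\tilde l_t\,\mathbf 1\{(x,u)=(x_t,u_t)\}/P_t(u|x)$.

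The deposit probabilities sum to at most $1/2$, so step 1 is well defined. A station $I$ of level $k$ treats an arriving pair as follows.

**R1 (deposit-$k$ rounds).** Apply Exchange$(\omega_I\to\nu)$ with pool $S_1$, obtaining $(y,s)$. The round *stops* here with ticket $s$. Put $y$ in a uniformly random container. If that container is a shelf, attach a label drawn from $\beta_I(\cdot|y)$.

**R2 (other rounds, $I$ major).** In a non-loan round, apply Exchange$(\omega_I\to\omega_{I'})$ with pool $S_2$. In a loan round, first lend if possible, and then apply Exchange$(\beta_I\to\beta_{I'})$ with $S_2$.

Lending works as follows. Let $H\subset I$ be a dyadic interval of level $j<k$. The items on shelf $j$ at the start of $H$ are available during $H$. Suppose a loan-$j$ round of $H$ arrives with ticket $a$, and an available item labeled $a$ remains. Then the oldest such item leaves the shelf and replaces the round's context. The displaced context is *set aside*. When $H$ ends, it goes on shelf $j$ with label $a$.

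**R3 (other rounds, $I$ minor).** Loan rounds pass unchanged. Let $J$ be the smallest major station containing $I$, so that $\beta_I=\beta_J$. In a non-loan round, apply the map of Lemma 5 from $\omega_I$ to $\omega_{I'}$, with $\beta=\beta_I$. The arriving pair is $(z_0,a)$, and $z_1,\dots,z_r$ are the contexts that $J$ has set aside in loan-$k$ rounds of $I$, labeled by their tickets. Update these contexts in place and pass on the new pair.

### 6.3 Guarantee

**Theorem 6.** *For every $q$ on $[M]$, every $v\in[0,1/K]$ and every fully adaptive environment, the tickets of Algorithm 2 are i.i.d. with law $\nu$, and*

$$\mathrm{Reg}=O\big(K\sqrt{MT}\,L^{9/2}\big).$$

*In particular, $\Pr(i_t=i)\ge v$ for all $t$ and $i$. For $v=1/K$, the record is exactly uniform on $[K]^T$.*

*Proof.* Epochs with $n<MK$ are exact and cost at most $\min\{T,2MK\}$ in total. Fix any other epoch.

**Step 1: the tickets are exact.** Let $I$ be a dyadic interval within a block. Its *input* lists, for each round of $I$, the result of all stations strictly inside $I$. This is a ticket if the round has stopped, and a pair otherwise. The *output* of a station also includes its own action.

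When a minor station updates a set-aside context, we record the final value in that round's entry, from that station's output up to the input of $J$. This is consistent, because no larger station reads the context before the minor station ends.

Call a list *$(\beta,\omega)$-regular* if its entries are independent, with law $\nu$ for stopped rounds, $q\otimes\beta$ for loan rounds, and $q\otimes\omega$ for the rest. We prove the following by induction on the level.

> Given the history before $I$, all round types, and all coins of the stations containing $I$, the input of $I$ is $(\beta_I,\omega_I)$-regular.

For a single round, this holds because $x_t$ is fresh and the policies are determined by the history.

Suppose it holds for a station $I$. The conditional law of the input does not depend on the station's own coins, so those coins are independent of the input. We stop conditioning on them and show that the output is $(\beta_{I'},\omega_{I'})$-regular.

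First, R1 acts only on the deposit-$k$ entries. By the fairness argument of Theorem 2, it produces i.i.d. tickets with law $\nu$. The contexts it sends to containers other than $S_1$ are i.i.d. from $q$ and independent of those tickets.

If $I$ is major, condition on the container choices, the shelf labels and the arriving tickets of loan rounds. The deposited shelf contexts and the loan contexts are then independent, and one with label or ticket $a$ has law proportional to $q\,\beta_I(a|\cdot)$. Lending gives each loan round a distinct one of these contexts with a matching label, by a rule that is now deterministic. After averaging over the labels and tickets, the list is still regular, and it is independent of the contexts sent to $S_2$. Repeated use of Lemma 1(i) and (ii) with $S_2$ gives the required output.

If $I$ is minor, condition on the arriving tickets of loan rounds. Together with the history before $I$, they determine which contexts $J$ sets aside. These contexts satisfy the hypothesis of Lemma 5. Each application preserves the independence of all entries and changes the law of one entry from $q\otimes\omega_I$ to $q\otimes\omega_{I'}$. Since $\beta_I=\beta_{I'}$, the output is again as required.

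The input of a parent consists of the input of its left half followed by the output of its right half. The former is determined before the right half begins, so the induction is complete. Finally, the output of each block is $(\nu,\nu)$-regular given the history before it. Hence all tickets are i.i.d. with law $\nu$.

**Step 2: few tickets change.** By Hoeffding's inequality over the $2^M$ sets of contexts, $\mathrm{TV}(\hat q,q)\le\epsilon$ with probability at least $1-T^{-2}$. Condition on such a history before the epoch. The other histories add at most $1$ to its regret.

Every $\pi_I$ and $\beta_I$ now has marginal within $3\epsilon$ of $\nu$, and every $\omega_I$ has marginal within $9\epsilon$. The TV terms of Lemmas 1 and 5 therefore total $O(nL\epsilon)$. For the remaining terms we use

$$\mathbb E\,\big(1+\mathrm{Bin}(\tau-1,p)\big)^{-1/2}\le(p\tau)^{-1/2}. \tag{6}$$

Before the $\tau$-th round of a level-$k$ station, each pool has size $\mathrm{Bin}(\tau-1,\gamma_k)$. So R1 contributes at most

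$$\sum_{\tau\le2^k}(k+2)\gamma_k\sqrt{\frac K{\gamma_k\tau}}=O\big(2^k\sqrt{KL/B}\big)$$

per station, and $O(nL^{3/2}\sqrt{K/B})$ in total. Similarly, R2 contributes $O(\sqrt{K2^k/\gamma_k})=O(\sqrt{KLB})$ per major station.

In R3 we have $|\omega_I-\omega_{I'}|=2|\pi_I-\pi_{I'}|\le3\theta_I\beta_I$, so we may take $\rho=3\theta_I\le1/L$. Also $r_a=\min\{\alpha_a,\kappa_a\}$. Here $\alpha_a$ counts earlier loan-$k$ rounds of $I$ with ticket $a$, and $\kappa_a$ counts the items labeled $a$ on shelf $k$ of $J$ when $I$ starts. Bound $(1+r_a)^{-1/2}$ by $(1+\alpha_a)^{-1/2}+(1+\kappa_a)^{-1/2}$ and treat the two parts separately.

- Given the history before $I$, we have $\alpha_a\sim\mathrm{Bin}(\tau-1,w_a/(2L))$ in its $\tau$-th round. By (6) and $\sum_a\sqrt{w_a}\le\sqrt{K+1}$, the first part contributes $O(\theta_I\sqrt{KL|I|})$.
- Let $J$ have level $k'$, and let $I$ start after $\tau_0$ rounds of $J$. All earlier loans from shelf $k$ have been replaced, so $\kappa_a\sim\mathrm{Bin}(\tau_0,\gamma_{k'}w_a)$ given the history before $J$. Since $I$ is a right half, each of its rounds has position at most $2\tau_0$ in $J$. Sum the second part over *all* stations strictly inside $J$, whether or not they borrow from $J$, with $\rho$ replaced by $1/L$. At most $L$ of them contain any given round. By (6), the total is $O(\sqrt{K2^{k'}/\gamma_{k'}})=O(\sqrt{KLB})$, which we charge to $J$.

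For a right half $I$, put $D_I=D(P_I,P_{I'})$. Since $\psi(r)\ge\min\{r^2,1\}/4$, a minor station has $\theta_I\le2\sqrt{D_I}$. For the same reason, there are at most $n/B+36L^2\sum_ID_I$ major stations. By the AM–GM inequality,

$$O\big(\sqrt{KL|I|D_I}\big)\le\lambda D_I/2+O(KL|I|/\lambda).$$

For large enough $c_0$, adding up all contributions gives

$$\mathbb E\sum_t\mathbf 1\{s_t\ne a_t\}\le\lambda\,\mathbb E\sum_ID_I+O\big(L^{3/2}K\sqrt{Mn}\big), \tag{7}$$

where $I$ ranges over all right halves in the epoch.

**Step 3: the learner pays for the changes.** Define

$$V_k(P,g)=\min_{U\in\Omega}\ \langle U,g\rangle+(k+1)\lambda D(U,P).$$

For $I$ of level $k\ge1$, optimality in (5) and the three-point identity for Bregman divergences give, for all $U\in\Omega$,

$$\langle U,\hat l_{I^-}\rangle+(k+1)\lambda D(U,P_I)\ge V_k(P_I,\hat l_{I^-})+(k+1)\lambda D(U,P_{I^+}).$$

Add $\langle U,\hat l_{I^+}\rangle$ and minimize over $U$. Evaluating at the minimizer $P_{I^+}$ also shows that $V_k(P_I,\hat l_{I^-})\ge V_{k-1}(P_I,\hat l_{I^-})+\lambda D_{I^+}$. Together with $V_k\ge V_{k-1}$, this yields

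$$V_k(P_I,\hat l_I)\ge V_{k-1}(P_{I^-},\hat l_{I^-})+V_{k-1}(P_{I^+},\hat l_{I^+})+\lambda D_{I^+}.$$

For a single round, $\psi(r)\ge r^2/2$ on $(-1,0]$ gives

$$V_0(P_t,\hat l_t)\ge\inf_{r>-1}\big\{(1+r)\tilde l_t+\lambda\psi(r)\big\}\ge\tilde l_t-\frac1{2\lambda}.$$

Let $P_\circ$ be the plan of the whole epoch. Unrolling the recursion gives, for every $U\in\Omega$,

$$\sum_t\tilde l_t+\lambda\sum_ID_I\le\sum_t\langle U,\hat l_t\rangle+L\lambda D(U,P_\circ)+\frac n{2\lambda}. \tag{8}$$

Let $p$ be any comparator over arms with $qp\in C_v$. Give a fraction $v/qp(i)$ of its pulls of arm $i$ the ticket $i$, and give the rest ticket $0$ (with $0/0=0$). The tickets then have marginal $\nu$. Mixing in the uniform plan with weight $1/n$ gives a plan $U\in\Omega$ whose loss over the epoch exceeds that of $p$ by at most $1$. Since $P_\circ$ minimizes the nonnegative log-barrier, $D(U,P_\circ)\le2MK\ln(2Kn)=O(MKL)$.

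Given the history and $x_t$, the type of round $t$ is fresh. So $a_t\sim\pi_{\{t\}}(\cdot|x_t)$ and $u_t\sim P_t(\cdot|x_t)$. As $\tilde l_t$ is at most the loss of the arm of $u_t$, the quantity $\mathbb E\langle U,\hat l_t\rangle$ is at most the expected loss of $U$.

The learner's loss is at most $\tilde l_t+\mathbf 1\{s_t\ne a_t\}$. When we add (7) to the expectation of (8), the terms $\lambda\sum_ID_I$ cancel. Since $\lambda=\Theta(L^{5/2}\sqrt{n/M})$, the regret of the epoch is $O(L^{9/2}K\sqrt{Mn})$. Summing over epochs proves the theorem. ∎

## 7 Discussion

Under equal shares, no statistical test on the record can distinguish either algorithm from drawing lots. All of the learning appears in *which* tasks a user receives, and none of it in *when* the user is chosen. The guarantee requires some past contexts to stay hidden from the auditor, and Section 2 shows that this is necessary.

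**Future Directions.** Theorem 6 is less complete than Theorem 2. It assumes finitely many contexts and loses a factor $\tilde O(\sqrt K)$, and we do not know an efficient implementation of Lemma 5. For $v<1/K$, it shows that the selections contain an exact lottery, but it does not establish (1), because arms pulled on ticket $0$ may reveal information. We leave these gaps open, along with an empirical study of how users perceive an exact lottery.

**Conclusion.** An unknown context distribution need not cause any violation of fairness in the record. Its whole cost can be moved into the regret, which keeps its square-root dependence on the horizon.
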